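# Polynomial-Time Data Discovery from Similarity Scores under an Unknown Convex Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many databases answer a query with only the similarity score of the closest record. The known methods for recovering arbitrary real-valued records through nearest-neighbor queries must be told the distance function, and their cost is exponential in the dimension. We remove both limitations when probes may leave the region that holds the data. Let at most $N$ records lie in $[-1,1]^n$, and let a probe $x\in[-3n,3n]^n$ receive the score $\min_y g(x-y)$. The unknown function $g$ has convex sublevel sets, a minimum at the origin, and no level set of positive volume. Given $N$ and a resolution bound $\rho$ for the desired accuracy, a randomized algorithm locates all records with $N^2\,\mathrm{poly}(n,\log N,\log(1/\rho))$ probes and real-arithmetic operations. It only compares scores. For an unknown norm and unrestricted probes, the factor $N^2$ improves to $N$. The algorithm also applies to scores with no global structure: in time polynomial in $K$, $n$ and $L$, it descends any chain of $L$ nested convex sets of halving volume, provided almost all points of each set rank among the best-scoring points of $K$ times its volume. Lower bounds show that the cost must grow at least linearly in $K$, and that returned records cannot replace scores.

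## 1 Introduction

Scientific and commercial repositories store their objects as feature vectors and serve them through similarity search. Researchers would like to obtain the vectors behind such an interface, while owners of private data would like to know that this is infeasible. Two kinds of interface have been distinguished [1, 2]:

– **Reply Model.** The answer to a probe is the record closest to it.

– **Score Model.** The answer is only the dissimilarity between the probe and that record.

Altiparmak et al. [1] showed that $\ell_p$ scores disclose a database whose records are a known distance apart. They probe a fine grid, so the cost is exponential in the dimension $n$. They then solve for the coordinates, so the score formula must be known and the answers must be exact. Feature vectors often have hundreds of coordinates, and the formula is often proprietary. This leaves open whether high dimension, a secret measure or a distorted score protects the data.

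Later work has concentrated on the Reply Model with a known metric. Har-Peled et al. [3] recover $N$ points with $O(N)$ probes in fixed dimension, and Prabhu and Woodruff [4] use $O(N^{\lfloor n/2\rfloor})$ probes on the sphere. Black and So [5] prove that the optimal cost over worst-case probing domains is of order $N$ times the kissing number of the norm. They also prove an exponential lower bound when probes are confined to the ball holding the data, and they ask about inexact answers and computationally efficient algorithms. For the Boolean cube, a quasipolynomial bound is given in [6].

Discovery is also a problem of global minimization, since the records minimize the score. Random walks handle a single quasiconvex function [7] and functions uniformly close to a convex one [8]. Sampling algorithms for nonconvex sets assume that the whole set is star-shaped or has good isoperimetry [9, 10]. The result closest to ours is that of Ge, Lee and Risteski [11], who sample mixtures of translates of a smooth, strongly log-concave density. They use values and gradients, and their cost is polynomial in the radius and condition number, rather than in the logarithms of these quantities.

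In this paper we study the Score Model, with probes allowed outside the region of the data. Our contributions are as follows:

– The whole database is discovered in polynomial time, from comparisons of scores, under any unknown translation-invariant measure with convex sublevel sets and no plateaus. The resolution enters only through its logarithm (Theorem 2).

– For unknown norms, the cost is nearly linear in $N$. This covers every $\ell_p$ with $1\le p\le\infty$ (Theorem 3).

– The method extends to arbitrary score functions. A record is found whenever each of its convex neighborhoods, at halving volumes, is almost entirely accepted by a score threshold that accepts only polynomially more volume. Nothing is assumed about the shape of the false alarms (Theorem 1).

– Exponential lower bounds hold for larger distortions, for confined probes, and for the Reply Model with a secret measure (Proposition 1).

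The ingredients of our walk come from statistical computing. Its levels are those of diffusive nested sampling [12], a form of simulated tempering, and its steps are the stretch moves of Goodman and Weare [13]. The two were combined in practice in [14]. The guarantees are our contribution. They rest on the Dirichlet principle for reversible chains [15], which lets us bound the chance of reaching a set even when the walk does not mix.

## 2 Methods

The database is a nonempty set $Y\subset[-1,1]^n$ of at most $N$ records. Probes lie in $\Omega=[-3n,3n]^n$ unless stated otherwise. Volumes and integrals are normalized so that $|\Omega|=1$, and $\langle w\rangle_S$ is the mean of $w$ over $S$. All sets and functions are Borel. We count real-arithmetic operations and draws from explicit one-dimensional distributions at unit cost.

**Definition 1.** A function $g:\mathbb R^n\to\mathbb R$ is *admissible* if it is minimized at $0$, every set $\{g<t\}$ is convex, and every set $\{g=t\}$ has volume zero. It has *resolution* $\rho\in(0,1]$ at accuracy $\varepsilon$ if $g(z)\le g(z')$ whenever $\|z\|_\infty\le\rho$ and $\|z'\|_\infty>\varepsilon$. Its score is
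$$f(x)=\min_{y\in Y}g(x-y).\tag{1}$$

Every strictly increasing function of a convex function with unique minimizer $0$ is admissible. Symmetry, smoothness and homogeneity are not required. The *distortion* $\chi$ of a norm is the ratio of its extreme values on the $\ell_\infty$ unit sphere. For $\varepsilon\le1$, a norm has resolution $\varepsilon/\chi$, and every $\ell_p$ norm has $\chi\le n$.

A list *discovers* $Y$ to accuracy $\varepsilon$ if, in the $\ell_\infty$ distance, every record is within $\varepsilon$ of a listed point and every listed point is within $\varepsilon$ of a record. No separation between records is assumed. If they lie on a known grid of spacing greater than $2\varepsilon$, rounding the list gives $Y$ exactly.

### 2.1 Convex Funnels

The sublevel sets of (1) are not convex and may be disconnected. We use only the following property, which makes sense for any $f:\Omega\to\mathbb R$.

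**Definition 2.** The *rank* of $x$ is $r(x)=|\{x'\in\Omega:f(x')\le f(x)\}|$. For positive integers $K$ and $L$, a *$(K,L)$-funnel* is a sequence of convex sets $\Omega=C_0\supset\dots\supset C_L$ with $|C_i|=2^{-i}$ such that the sets
$$G_i=\{x\in C_i:r(x)\le K|C_i|\}$$
satisfy $|G_i|\ge(1-\delta)|C_i|$, where $\delta=2^{-30}n^{-10}L^{-2}$.

Thus $K$ limits the false alarms and $\delta$ limits the false dismissals. For admissible $g$, write $C_y(t)=\{x\in\Omega:g(x-y)<t\}$.

**Lemma 1.** *If $y,y'\in[-1,1]^n$, then $|C_{y'}(t)|\le e|C_y(t)|$. Hence the score (1) satisfies $|\{f<t\}|\le eN|C_y(t)|$ for every record $y$.*

*Proof.* The point $z=(n+1)y-ny'$ lies in $\Omega$. The map $x\mapsto(nx+z)/(n+1)$ therefore sends $\Omega$ into itself, and it sends $y'+u$ to $y+\frac n{n+1}u$. A nonempty set $\{g<t\}$ is convex and contains $0$, so the map sends $C_{y'}(t)$ into $C_y(t)$. Its Jacobian exceeds $1/e$. ∎

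Since $|C_y(t)|$ is continuous in $t$, the sets $C_y(t)$ provide a $(3N,L)$-funnel around each record, for every $L$.

### 2.2 A Level-by-Level Probing Algorithm

The algorithm builds thresholds $\infty=t_0\ge t_1\ge\dots\ge t_J$. They define the *levels* $U_j=\{x\in\Omega:f(x)<t_j\}$. The *mass* of a set $S$ at level $j$ is $2^j|S|$. Each level $j\ge1$ also receives a list $A_j$ of earlier probes, called *anchors*. Put
$$\sigma=\frac1{2n},\qquad\theta=1-\sigma,\qquad\varphi_{a,s}(x)=(1-s)x+sa,$$
and note that $\theta^n\ge1/2$.

Once levels $0,\dots,k$ exist, we run a walk on the pairs $(j,x)$ with $j\le k$ and $x\in U_j$. One step from $(j,x)$ is as follows.

– With probability $1/4$, go to $(j+1,x)$ if this is a state.

– With probability $1/8$, go to $(j-1,x)$ if $j\ge1$.

– With probability $1/2$, if $j\ge1$ and $A_j\ne\emptyset$, draw $a\in A_j$ and $s\in[0,\sigma]$ uniformly and toss a coin. On heads, take $x'=\varphi_{a,s}(x)$ with probability $(1-s)^n$. On tails, take $x'=\varphi_{a,s}^{-1}(x)$. Go to $(j,x')$ if $x'\in U_j$.

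In all other cases the walk stays where it is. The factor $(1-s)^n$ is the Jacobian of $\varphi_{a,s}$, and $2^j/4=2^{j+1}/8$. The walk is therefore reversible with respect to mass.

An *excursion* starts at a uniform point of level 0 and ends just before the walk is next at level 0. Its states, counted with multiplicity, are its *visits*.

The algorithm takes parameters $J$, $\beta$ and $B$, where $J$, $1/\beta$ and $B$ are positive integers. It sets
$$b=80J,\qquad\lambda=8\lceil\ln(100J(4n)^{2n}/\beta)\rceil,\qquad M=40J\lambda B/\beta,$$
$$\Gamma=2^{18}n^9M,\qquad H=512J\Gamma/\beta.$$
The routine *sample*$(k,p)$ runs $\lambda H$ independent excursions on levels $0,\dots,k$ and keeps each visit to level $k$ independently with probability $p$.

**Algorithm 1.** The Level Probe Algorithm

```
1: t_0 = ∞
2: for k = 0 to J−1 do                          (stage k)
3:    V = sample(k, 4/(Hb))
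4:    if V has at least λ/2 points
5:       then t_{k+1} = the (λ/2)-th smallest score in V
6:       else t_{k+1} = t_k
7:    A_{k+1} = points of sample(k, 4/(Hβ)) scoring below t_{k+1}
8: end for
9: return A_J
```

The run is aborted after $40\lambda HJ^2B$ steps. It therefore makes
$$O(\lambda J^3B\Gamma/\beta)=O(n^9\lambda^2J^4B^2/\beta^2)\tag{2}$$
probes, and $O(n)$ times as many operations. Each finite threshold is the score of an earlier probe, so scores are only ever compared.

For the analysis, a *test function* is a function $w$ from states to $[0,1]$ that vanishes on level 0. We write $w_j(x)=w(j,x)$ and extend $w_j$ by zero outside $U_j$. Let $Q$ be the transition operator restricted to the levels $j\ge1$. It is self-adjoint for the inner product $(\cdot,\cdot)$ given by mass. The *energy* of $w$ is
$$\mathcal E(w)=(w,(I-Q)w)=\sum_{j=1}^k(V_j+E_j),$$
where
$$V_j=\frac{2^{j-1}}4\int_{U_j}(w_j-w_{j-1})^2,$$
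$$E_j=\frac{2^j}{4|A_j|}\sum_{a\in A_j}\mathbb E_s\Big[(1-s)^n\int_{U_j\cap\varphi_{a,s}^{-1}(U_j)}(w_j\circ\varphi_{a,s}-w_j)^2\Big].$$
Here $|A_j|$ is the length of the list, and $E_j=0$ if the list is empty.

### 2.3 Using Earlier Probes as Anchors

The convex parts of a level have unknown shapes, and we cannot tell which anchors belong to which part. We show that a few well-placed anchors in a part are enough. The remaining anchors only slow the walk down by a factor of at most $M$.

Let $\psi_\ell$ be the density on $[-\ell/2,\ell/2]^n$ whose coordinates are independent with density $(2/\ell)\cos^2(\pi u/\ell)$.

**Lemma 2.** *Let $C$ be convex, with positive volume and Euclidean diameter at most $\Delta$. Let $\xi$ have a translate of $\psi_\ell$ as its density, and let $0<\gamma\le1$. For bounded $w$, put $F(z)=\mathbb E(w(\gamma z+\xi)-w(z))^2$. Then*
$$\int_C(w-\langle w\rangle_C)^2\le(1+2\Delta/\ell)^2\int_CF.$$

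*Proof.* Let $\psi$ be the density of $\xi$ and put $\bar w(z)=\mathbb E\,w(\gamma z+\xi)$. Then $|w-\bar w|^2\le F$. Since $\psi$ is continuously differentiable, for each unit vector $v$ we have
$$\partial_v\bar w(z)=-\gamma\,\mathbb E\big[(w(\gamma z+\xi)-w(z))\,\partial_v\ln\psi(\xi)\big].$$
The coordinates of $\nabla\ln\psi(\xi)$ are independent, with mean $0$ and variance $4\pi^2/\ell^2$. Cauchy–Schwarz gives $|\nabla\bar w|^2\le(4\pi^2/\ell^2)F$. The Payne–Weinberger inequality [16] for convex sets states that
$$\int_C(\bar w-\langle\bar w\rangle_C)^2\le(\Delta/\pi)^2\int_C|\nabla\bar w|^2.$$
The claim follows from the triangle inequality in $L^2(C)$. ∎

**Lemma 3.** *Every bounded convex set $C$ of positive volume has a family of at most $2(4n)^{2n}$ subsets of volume $|C|/4$, called its caps, with the following property. Any finite $S\subset C$ that meets every cap contains affinely independent points $a_1,\dots,a_{n+1}$ such that $C$ has diameter at most $8n^{3/2}$ in the affine coordinates where $a_i=e_i$ for $i\le n$ and $a_{n+1}=0$.*

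*Proof.* By John's theorem we may assume that the closure of $C$ lies between the balls of radii $1$ and $n$ about the origin. Its width $\omega(v)$ in a unit direction $v$ is then at least $2$.

The volume of $C$ is at least $\omega(v)/n$ times its largest section orthogonal to $v$, as is seen by taking two cones over that section. Cut off a quarter of the volume at each end in direction $v$. The two cutting hyperplanes are then at least $\omega(v)/(2n)$ apart.

Take these end pieces as caps, for all $v$ in a $1/(6n^2)$-net of the sphere. There is such a net with at most $(1+12n^2)^n\le(4n)^{2n}$ points. The widths of $S$ and $C$ are $2n$-Lipschitz in $v$. So in every direction the width of $S$ is at least
$$\frac{\omega(v)-1/(3n)}{2n}-\frac1{3n}\ge\frac{\omega(v)}{4n}.$$

Choose a simplex of largest volume with vertices in $S$. By Cramer's rule, each barycentric coordinate lies in $[-1,1]$ on $S$. It therefore varies by at most $8n$ on $C$. ∎

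Call a set $C$ a *core* of level $j$ if every test function satisfies
$$2^j\int_C(w_j-\langle w_j\rangle_C)^2\le\Gamma E_j+\frac\beta{256J^2}.\tag{3}$$

**Lemma 4.** *Let $C\subset\Omega$ be convex with positive volume. If $A_j$ meets every cap of $C$, $|A_j|\le M$, and $2^j|C\setminus U_j|\le2^{-26}n^{-10}J^{-2}\beta$, then $C$ is a core of level $j$.*

*Proof.* Use the points and coordinates of Lemma 3. The change of coordinates multiplies all integrals by the same factor. Put
$$d(a)=\mathbb E_s\int_C(w_j\circ\varphi_{a,s}-w_j)^2,$$
with $s$ uniform on $[0,\sigma]$. We apply Lemma 2 with $\gamma=\theta$, $\ell=\sigma/n$ and $\xi$ supported on $[0,\ell]^n$.

The map $z\mapsto\theta z+\xi$ is a product of $n+1$ stretch moves. To see this, let $c_i=\theta+\xi_1+\dots+\xi_i$ for $0\le i\le n$, and let $c_{n+1}=1$. Put
$$s_i=1-c_{i-1}/c_i\in[0,\sigma],\qquad z_0=z,\qquad z_i=\varphi_{a_i,s_i}(z_{i-1}).$$
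Then $c_iz_i=\theta z+\xi_1e_1+\dots+\xi_ie_i$ for $i\le n$, and $z_{n+1}=\theta z+\xi$.

For fixed $\xi$, the map $z\mapsto z_{i-1}$ sends $C$ into $C$ with Jacobian at least $\theta^n\ge1/2$. Each $s_i$ has density at most $4/\ell=4n/\sigma$, because $\partial s_i/\partial\xi_i\ge1/2$ for $i\le n$ and $s_{n+1}=\sigma-\sum_i\xi_i$. Hence
$$\mathbb E\int_C(w_j(z_i)-w_j(z_{i-1}))^2\,dz\le8n\,d(a_i).$$
Cauchy–Schwarz gives $\int_CF\le16n^2\sum_id(a_i)$. Since $1+2\Delta/\ell\le33n^{7/2}$, Lemma 2 yields
$$\int_C(w_j-\langle w_j\rangle_C)^2\le2^{15}n^9\sum_{i=1}^{n+1}d(a_i).$$

The points $z\in C$ for which $z$ or $\varphi_{a,s}(z)$ is outside $U_j$ have volume at most $3|C\setminus U_j|$. All other points are counted in $E_j$. Thus
$$2^j\sum_id(a_i)\le8ME_j+3(n+1)2^j|C\setminus U_j|,$$
and (3) follows. ∎

### 2.4 Reaching a Set from the Coarsest Level

Fix a stage $k$. Call a set $S\subset U_k$ of positive volume *accessible* if every test function with $\mathcal E(w)<1/H$ has $\langle w_k\rangle_S<1/2$.

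A *chain* ending in $S\subset U_k$ is a sequence $S_1,\dots,S_{k+1}=S$ with three properties:

– $2^{j-1}|S_j|\ge\beta$ for all $j$.

– $S_j\subset U_j$ for $j\le k$.

– For $j\le k$, the sets $S_j$ and $S_{j+1}$ are equal or lie in a common core of level $j$.

**Lemma 5.** *A set $S\subset U_k$ is accessible if at least three quarters of its volume is filled by disjoint subsets that are ends of chains.*

*Proof.* Let $\mathcal E(w)<1/H$. Along a chain,
$$\langle w_k\rangle_{S_{k+1}}=\sum_{j=1}^k\langle w_j-w_{j-1}\rangle_{S_j}+\sum_{j=1}^k\big(\langle w_j\rangle_{S_{j+1}}-\langle w_j\rangle_{S_j}\big).$$
A term of the first sum is at most $2\sqrt{V_j/\beta}$. For a nonzero term of the second sum, compare both means with the mean over the core. By (3), the term is at most $2\sqrt{\Gamma E_j/\beta}+1/(8J)$. Therefore
$$\langle w_k\rangle_{S_{k+1}}\le\sqrt{8J\Gamma\mathcal E(w)/\beta}+1/8<1/4.$$
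The rest of $S$ contributes at most $1/4$ to $\langle w_k\rangle_S$. ∎

**Lemma 6.** *The expected number of visits of an excursion to any set of states is at most its mass. Let $S$ be accessible with mass $\mu$ at level $k$, and let visits to level $k$ be kept with probability $p<1$. Then an excursion keeps a point of $S$ with probability at least $\min(1/H,\,p\mu/4)$.*

*Proof.* Both claims are immediate for level 0. By reversibility, the state after the first step has density $u=(I-Q)1$ with respect to mass on the levels $j\ge1$. The visits there have density $\sum_{m\ge0}Q^mu\le1$, which proves the first claim.

For $k\ge1$, regard $S$ as a set of states at level $k$. Let $w$ be the probability that the walk from a given state keeps a point of $S$ before reaching level 0, counting the initial visit. Then $w=p1_S+(1-p1_S)Qw$, or equivalently
$$(I-Q)w=p'1_S(1-w),\qquad p'=p/(1-p).$$
The probability in question is
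$$(u,w)=(1,(I-Q)w)=\mathcal E(w)+p'\big(1_S,(1-w)^2\big).$$
If $\mathcal E(w)<1/H$, then $\langle w_k\rangle_S<1/2$, and the last term is at least $p\mu/4$. ∎

The bound uses only the energy along chains. False alarms elsewhere can make an excursion longer, but they cannot invalidate the bound.

The algorithm maintains three invariants:

(I1) Every $x$ with $r(x)<2^{-j}$ lies in $U_j$.

(I2) $2^j|U_j|\le B$.

(I3) $|A_j|\le M$.

They hold for $j=0$, with $A_0$ empty.

**Lemma 7.** *Condition on the history before stage $k$, and assume (I1) for $k$. In (iii) and (iv), condition also on $t_{k+1}$. All masses are taken at level $k$.*

*(i) (I1) fails for $k+1$ with probability at most $1/(20J)$.*

*(ii) A given accessible set of mass at least $b$ lies inside $U_{k+1}$ with probability at most $e^{-\lambda/8}$.*

*(iii) If (I2) holds for $k+1$, then (I3) fails for $k+1$ with probability at most $1/(20J)$.*

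*(iv) A given accessible subset of $U_{k+1}$ of mass at least $\beta$ misses $A_{k+1}$ with probability at most $e^{-\lambda}$.*

*Proof.* (i) The set $Z=\{r<2^{-k-1}\}$ has mass at most $1/2$. By Lemma 6, it contains at most $2\lambda/b$ points of $V$ in expectation. If (I1) fails, then line 5 was executed and the $\lambda/2$ lowest-scoring points of $V$ all lie in $Z$. By Markov's inequality this has probability at most $4/b$.

(ii) Each excursion in line 3 keeps a point of the set with probability at least $1/H$. By the Chernoff bound, at least $\lambda/2$ of them do so, except with probability $e^{-\lambda/8}$. But fewer than $\lambda/2$ points of $V$ lie in $U_{k+1}$.

(iii) The expected length of $A_{k+1}$ is at most $2\lambda B/\beta=M/(20J)$.

(iv) Each of the $\lambda H$ excursions in line 7 keeps a point of the set with probability at least $1/H$. ∎

In each proof below, a stage uses (i), (ii) and (iii) at most once each, and (iv) at most $2(4n)^{2n}/\beta$ times. It therefore fails with probability at most $0.13/J$. As long as the earlier stages have succeeded, Lemma 6 and (I2) bound the expected length of an excursion by $2JB$. Stages that begin this way take at most $4\lambda HJ^2B$ steps in total in expectation, so they cause an abort with probability at most $0.1$. Hence **all stages succeed with probability at least $3/4$**.

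### 2.5 Discovery of Funnels and of Whole Databases

**Theorem 1.** *Let $f:\Omega\to\mathbb R$ be any Borel function, and let $K$ and $L$ be given. A randomized algorithm that only compares scores uses $K^4\,\mathrm{poly}(n,L,\log K)$ probes and operations and returns a list of points. For each $(K,L)$-funnel of $f$, the list meets $G_L\subset C_L$ with probability at least $3/4$.*

*Proof.* Let $q=\lfloor\log_2K\rfloor+1$. If $L\le q$, then $|G_L|\ge1/(4K)$, and $8K$ uniform points suffice. Otherwise run Algorithm 1 with
$$J=L-q,\qquad\beta=2^{-q-4},\qquad B=8bK.$$
The cost follows from (2). Since $2^q>K$, invariant (I1) implies $G_{j+q}\subset U_j$.

We show by induction that the invariants hold and that $C_{j+q}$ is a core of level $j$ for $j\ge1$. Assume this up to $k$. Lemma 7(i) gives (I1) for $k+1$.

To obtain (I2), define $i$ by $2b\le2^{k-i}<4b$. If $i<0$, then $2^{k+1}\le B$ and there is nothing to prove. Otherwise $G_i$ has mass at least $b$ at level $k$. We claim that $G_i\not\subset U_{k+1}$. This is clear if $G_i\not\subset U_k$. If $G_i\subset U_k$, then $S_j=G_{\min(j+q,\,i)}$ is a chain ending in $G_i$, and Lemmas 5 and 7(ii) apply. A point $x\in G_i\setminus U_{k+1}$ now gives
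$$|U_{k+1}|\le r(x)\le K2^{-i}\le B2^{-k-1}.$$
This is (I2), and (I3) follows from Lemma 7(iii).

Next, let $S$ be the intersection of $G_{k+1+q}$ with a cap of $C_{k+1+q}$. It lies in $U_{k+1}$, and its mass at level $k$ is at least $(1/4-\delta)2^{-q-1}\ge\beta$. The sequence $G_{1+q},\dots,G_{k+q},S$ is a chain. By Lemma 7(iv), $A_{k+1}$ meets every such $S$. Also,
$$2^{k+1}|C_{k+1+q}\setminus U_{k+1}|\le\delta2^{-q}=16\delta\beta.$$
Lemma 4 shows that $C_{k+1+q}$ is a core, which completes the induction. In the last stage we have shown that $A_J$ meets $G_L$. ∎

With Lemma 1, this already finds every record in polynomial time. For exact scores each level is entirely covered by cores. This lowers the cost and removes false outputs.

**Theorem 2.** *Let $g$ be an unknown admissible function with resolution $\rho$ at accuracy $\varepsilon$, and let $f$ be the score (1). Given $N$ and $\rho$, Algorithm 1 discovers $Y$ to accuracy $\varepsilon$ with probability at least $3/4$. It uses $N^2\,\mathrm{poly}(n,\log N,\log(1/\rho))$ operations and probes in $\Omega$, and it only compares scores.*

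*Proof.* Take $\beta=1/(24N)$ and $B=4b$. Choose $J=O(n\log(3n/\rho))$ so that
$$320J\,2^{-J}<(\rho/3n)^n.$$
The cost again follows from (2). The level sets of $f$ have volume zero, so (I1) implies $|U_j|\ge2^{-j}$. By Lemma 1,
$$2^j|C_y(t_j)|\ge1/(eN)\quad\text{for all }y\in Y.\tag{4}$$

Assume that the invariants hold up to $k$, and that each $C_y(t_j)$ with $1\le j\le k$ is a core of level $j$. Every subset of $C_y(t_k)$ of mass at least $\beta$ at level $k$ ends a chain with $S_j=C_y(t_j)$.

Suppose that $U_k$ has mass greater than $2b$. Choose $t<t_k$ so that $S=\{f<t\}$ has mass exactly $2b$ at level $k$. Partition $S$ into at most $N$ pieces, each inside some $C_y(t_k)$. The pieces of mass below $\beta$ have total mass at most $1/24$, so $S$ is accessible. Lemma 7(ii) gives $t_{k+1}<t$, and hence (I2). If $U_k$ has mass at most $2b$, then (I2) is immediate. Invariants (I1) and (I3) follow from Lemma 7.

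By (4), every cap of $C_y(t_{k+1})$ has mass at least $1/(8eN)\ge\beta$ at level $k$. It is therefore accessible and meets $A_{k+1}$. Since $C_y(t_{k+1})\subset U_{k+1}$, Lemma 4 completes the induction.

Thus $A_J$ meets every set $C_y(t_J)$ and lies in their union. If $C_y(t_J)$ had a point farther than $\varepsilon$ from $y$, it would contain $y+[-\rho,\rho]^n$. That cube has volume $(\rho/3n)^n$, which contradicts (I2). ∎

### 2.6 Nearly Linear Cost for Unknown Norms

One factor of $N$ in Theorem 2 pays for anchors that belong to other records. For a norm, all sublevel sets have the same shape, and anchors are not needed for the moves.

**Theorem 3.** *Let $g$ be a strictly increasing function of an unknown norm of distortion at most $\chi_0$. Given $N$, $\chi_0$ and $\varepsilon\in(0,1]$, the database can be discovered to accuracy $\varepsilon$ from comparisons of scores, with probability at least $3/4$, using*
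$$N\,\mathrm{poly}(n,\log N,\log(\chi_0/\varepsilon))$$
*operations and probes in $\mathbb R^n$. If the norm is known to be some $\ell_p$ with $1\le p\le\infty$, probes in $\Omega$ suffice.*

*Proof.* Only comparisons are used, so we may take $g$ to be the norm itself. We proceed in three steps.

*Rounding.* We use the following result [17, Theorems 4.3.2, 4.4.4 and 4.6.1]. Suppose a convex body is given by concentric inner and outer balls and a weak membership oracle. Then an enclosing ellipsoid can be computed in polynomial time that fits inside the body when shrunk about its center by the factor $(n+1)\sqrt n$.

Normalize $\|e_1\|=1$. The unit ball then lies between the cubes of radii $1/\chi_0$ and $\chi_0$, and every record has norm at most $\chi_0$. Comparing $f(Tz)$ with $f(Te_1)$ decides whether $\|z\|\le1$, unless $\|z\|$ is within $2\chi_0/T$ of $1$. For large $T$ this is a weak membership oracle.

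Make the resulting ellipsoid round, and rescale so that the records again lie in $[-1,1]^n$. The distortion is now at most $\chi=n(n+1)$, and accuracy $\varepsilon/(\chi_0\,\mathrm{poly}(n))$ in the new coordinates suffices. For $\ell_p$, skip this step and take $\chi=n$.

*New moves.* Choose $J$, $\beta$ and $B$ as in Theorem 2, and put $J'=1+J+\lceil\log_2(4N\chi)\rceil$. Replace the stretch move by the proposal $x'=x+\xi$, where $\ell$ is uniform on $\{1,1/2,\dots,2^{1-J'}\}$ and $\xi$ has density $\psi_\ell$. Set $\Gamma=1200J'n^3\chi^2$. The walk is still reversible, and Lemmas 5–7 hold with
$$E_j=\frac{2^j}{4J'}\sum_\ell\mathbb E_\xi\int_{U_j\cap(U_j-\xi)}(w_j(x+\xi)-w_j(x))^2\,dx.$$

Let $D_y(t)=y+\theta(C_y(t)-y)$. We claim that (4) makes $D_y(t_j)$ a core. Let $h\le4n$ be the supremum of $\|x-y\|_\infty$ over $C_y(t_j)$. Then $C_y(t_j)$ contains the open cube of radius $h/(2\chi)$ about $y$. Since $|C_y(t_j)|\le h/(3n)$, inequality (4) gives $h\ge n2^{-J}/N$. So one of the available scales satisfies
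$$h/(4n\chi)\le\ell<h/(2n\chi).$$
By convexity, $D_y(t_j)+[-\ell/2,\ell/2]^n\subset C_y(t_j)\subset U_j$. Lemma 2, with $\gamma=1$ and $1+2\Delta/\ell\le17n^{3/2}\chi$, now gives (3).

*Invariants.* We need the bound
$$\Big|\bigcup_yD_y(t)\Big|\ge\tfrac12|\{f<t\}|,\tag{5}$$
which follows from Kneser's contraction argument [18]. Order the records, and send each $x$ with $f(x)<t$ to $x'=y+\theta(x-y)$, where $y$ is its first nearest record. For every record $y'$, the triangle inequality gives
$$\|x'-y'\|-\|x'-y\|\ge\|x-y'\|-\|x-y\|.$$
So $y$ is also the first nearest record of $x'$, and the map is injective. Its Jacobian is $\theta^n\ge1/2$ on each piece, which proves (5).

Now repeat the proof of Theorem 2 with the chains $S_j=D_y(t_j)$. For (I2), use $S=\bigcup_yD_y(t)$ in place of $\{f<t\}$. By (5), it has mass at least $b$. In the last stage, apply Lemma 7(iv) to the sets $D_y(t_J)$. The first expression in (2) gives the cost. ∎

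The dependence on $N$ is optimal up to logarithmic factors. Take $N\ge2$ records more than $2\varepsilon$ apart. Deleting one of them changes the correct output, but it changes no score unless that record is the unique nearest one to some probe. This must happen with probability at least $1/2$ for each record, so at least $N/2$ probes are needed in expectation.

## 3 Further Results

Theorem 1 also covers inexact scores, and databases that extend beyond the region of interest.

**Corollary 1.** *Let $g$ be admissible with resolution $\rho$ at accuracy $\varepsilon$, and put $D(x)=\min_{y\in Y}g(x-y)$. Consider either of the following cases.*

*(a) The function $g$ is convex with $g(0)=0$. The score is a strictly increasing function of any fixed Borel $F$ with $D/(1+\eta)\le F\le D$, and $K=\lceil3N(1+\eta)^n\rceil$.*

*(b) The function $g$ is even and the score is $D$. The database is any finite subset of $\mathbb R^n$, at most $N$ of its records are nearest to some point of $\Omega$, and $K=3N$.*

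*Given $K$ and $\rho$, a total of $K^4\,\mathrm{poly}(n,\log K,\log(1/\rho))$ probes and operations gives a list that, with probability at least $3/4$, has a point within $\varepsilon$ of every record in $[-1,1]^n$. The list may contain other points as well.*

*Proof.* Fix a record $y\in[-1,1]^n$ and let $x\in C_y(t)$. In case (a), Lemma 1 gives $r(x)\le eN|C_y((1+\eta)t)|$. Shrinking toward $y$ by the factor $1+\eta$ maps $C_y((1+\eta)t)$ into $C_y(t)$. Hence $r(x)\le K|C_y(t)|$.

In case (b), the function $y'\mapsto|C_{y'}(t)|^{1/n}$ is even, and it is concave on its support by the Brunn–Minkowski inequality. Thus $|C_{y'}(t)|\le|C_0(t)|\le e|C_y(t)|$ for every $y'\in\mathbb R^n$. Again $r(x)\le K|C_y(t)|$.

In both cases the sets $C_y(t)$ provide a $(K,L)$-funnel. Take the least $L$ with $2^{-L}<(\rho/3n)^n$, and join the lists from $O(\log2N)$ runs of Theorem 1. ∎

Relative errors of order $\log(nN)/n$ therefore give no superpolynomial protection. The next statement shows where protection begins. Its proof follows the spherical cap argument of [5], and part (a) parallels the unequal-variance example of [11].

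**Proposition 1.** *Let $n\ge2$ and $Y=\{0,y\}$. Suppose an algorithm makes $T$ probes, counting its output points, and on every instance comes within Euclidean distance $1/4$ of $y$ with probability at least $1/2$.*

*(a) For Euclidean scores distorted as in Corollary 1(a), with $0<\eta\le1$, we have $T\ge(1+\eta)^{n-1}=\Omega(K)$.*

*(b) In the Reply Model with an unknown convex $g$, we have $T\ge2^{(n-1)/2}$. This holds even if $g$ has resolution $\varepsilon/(6\sqrt n)$ for all $\varepsilon\le1$.*

*(c) For exact Euclidean scores and probes confined to $[-a,a]^n$ with $a\ge1$, we have $T\ge\frac12e^{n/(8a^2)}$.*

*Proof.* In each case we choose $y$ at random and give a set $X_y$ containing the target ball. Outside $X_y$, the answers equal default answers that do not depend on $y$. Running the algorithm against the default answers shows that $1/2\le T\sup_x\Pr(x\in X_y)$. We use the fact that a spherical cap of angle $\phi\le\pi/2$ has measure at most $\frac12\sin^{n-1}\phi$.

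(a) Take $y$ uniform on the unit sphere and $F(x)=\min(\|x\|_2/(1+\eta),\,\|x-y\|_2)$. Let $X_y$ be the set where the second term is smaller. There $x$ and $y$ form an acute angle with sine below $1/(1+\eta)$.

(b) Take the same $y$ and $g(z)=\|z\|_2-z\cdot y/\sqrt2$. For $x\ne0$,
$$g(x-y)-g(x)\ge1/\sqrt2-x\cdot y/\|x\|_2.$$
So the reply is the record $0$ outside the set $X_y$ of nonzero points within angle $\pi/4$ of $y$.

(c) Take $y$ uniform on $\{-1,1\}^n$ and $X_y=\{x:x\cdot y\ge n/2\}$. Hoeffding's inequality gives $\Pr(x\in X_y)\le e^{-n/(8a^2)}$. ∎

## 4 Discussion

We have shown that an open score interface discloses its database in polynomial time under every admissible measure. The client needs only bounds on the location of the data, the number of records and the resolution. High dimension gives no superpolynomial protection, and neither does hiding the formula or passing the score through a secret increasing function.

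The two interface models also compare in an unexpected way. A score appears to disclose less than a record. Yet for the instances of Proposition 1(b), replies keep a record hidden for exponentially many probes, while scores reveal it in polynomial time.

For database owners, the results separate the possible defenses. A fixed alteration of the scores cannot hide a record if it leaves a funnel with polynomial $K$ around it. Larger distortions and restrictions on the probes can hide a record, at least in the instances of Proposition 1. Defenses that depend on the query history, such as the per-record limit proposed in [1], lie outside our model.

Our bounds establish polynomial cost and are not practical attack estimates. The dependence on dimension in Theorem 2 is about $n^{17}$, and we report no experiments. It remains open whether nearly linear cost in $N$ is possible for all admissible measures, and which exponent of $K$ between 1 and 4 is correct. We also do not know whether Theorem 1 can tolerate a constant rate of false dismissals.
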